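# The threshold for average-case RIP certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $n\times p$ matrix has the restricted isometry property with sparsity $k$ and distortion $\theta$ once $n\gg k\log(p)/\theta^2$. Known efficient certificates need $n\gtrsim k^2\log(p)/\theta^2$. Assuming that dense subgraphs are hard to detect, Wang, Berthet and Plan showed that the exponent of $k$ cannot be lowered, for independent entries and along particular sequences with $\theta\to0$. Under their assumption, we rule out certification with $Ck^2/\theta^2$ rows for every constant $C$, when $k$ is at most a small power of the dimensions. This holds for every isotropic row distribution with sub-Gaussian coordinates, including subsampled Hadamard and cosine matrices. Under a planted clique assumption for slightly sparser graphs, we show that the threshold is exactly of order $k^2\log(p)/\theta^2$. We also prove hardness at constant distortion for pairwise interaction designs.

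## Introduction

In the sparse linear model $y=X\beta+\varepsilon$, a vector $\beta\in\mathbb R^p$ with $k$ non-zero entries is estimated from $n$ observations. Many efficient estimators are accurate if $X$ preserves the squared length of all sparse vectors up to a factor $1\pm\theta$. This is the *restricted isometry property* (RIP) of Candès and Tao (2005). Random designs have it with nearly optimal $n$, but checking it for a given matrix is NP-hard, even approximately (Bandeira et al., 2013; Weed, 2018).

Wang, Berthet and Plan (2016) therefore asked for an *average-case certifier*: an algorithm that rejects every matrix without the property and accepts most random matrices. Bounding the inner products between columns gives one when $n\gtrsim k^2\log(p)/\theta^2$. For each $\alpha<1$, they found a parameter sequence with $n\gg k^{1+\alpha}\log(p)/\theta^2$ along which an efficient certifier would detect planted dense subgraphs.

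Their theorem leaves three questions. Where exactly is the threshold? Could a structured random design, with dependent entries, be easier to certify? Does hardness persist when $\theta$ is constant? We prove the following, for $p$ polynomially related to $n$.

**Theorem (Informal).**

1. *Under the assumption of Wang, Berthet and Plan, no isotropic row distribution with sub-Gaussian coordinates can be efficiently certified with $n\le Ck^2/\theta^2$. Here $C$ is any constant, and $k\le(n\wedge p)^{\gamma}$ for some $\gamma>0$ depending on $C$.*
2. *If planted cliques are hard to detect in $m$-vertex graphs of edge probability $m^{-o(1)}$, this extends to $n\ll k^2\log(p)/\theta^2$. For independent entries and $k\le(n\wedge p)^{1/2-\delta}$, an efficient certifier then exists if and only if $n\gtrsim k^2\log(p)/\theta^2$.*
3. *Under the first assumption, pairwise interaction designs cannot be efficiently certified for $k\ge n^{1/2+\eta}$, for any fixed $\eta>0$ and $\theta\in(0,1)$.*

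The closest later results concern Gaussian matrices. The reductions of Brennan and Bresler (2019) from planted clique to sparse PCA imply hardness when $n$ is below $k^2/\theta^2$ by a polylogarithmic factor. Ding et al. (2021) treat constant $\theta$ and $n\ll k^2$, with lower bounds for low-degree polynomials. Neither reaches the window $k^2\lesssim n\theta^2\ll k^2\log p$, and neither covers dependent entries. Koiran and Zouzias (2014) and Tang, Han and Zhang (2026) use planted clique to prove worst-case hardness of approximation, where the reduction need not produce a prescribed distribution.

Several of our ingredients have precedents.

- Splitting a distribution at its median comes from Wang, Berthet and Plan (2016).
- Koiran and Zouzias (2014) encode a graph through a Cholesky factor, and our upper bound for independent entries is their lazy algorithm. Bresler and Harbuzova (2025) use Gram–Schmidt orthogonalization to pass from samples to a Wigner matrix, the reverse of the direction we need.
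- Recursive planting of dense subgraphs appears in Charikar, Naamad and Wu (2018). Hirahara and Shimizu (2024) amplify tests using random induced subgraphs.
- Błasiok et al. (2024) connect planted cliques with the RIP of matrices of products of edge variables.

The results have limits. We do not derive the assumption in part 2 from that in part 1, although we show that the weakened form we use is necessary for the conclusion. Part 3 concerns one ensemble, and we do not settle constant distortion for independent entries.

Section 1 describes the random designs, and Section 2 defines certifiers and gives the upper bounds. Section 3 states the hardness results. They are proved in Appendix A, with auxiliary results in Appendix B.

## 1 Restricted Isometry Property

### 1.1 Formulation

**Definition 1.** For $\theta\in(0,1)$, we write $X\in\mathrm{RIP}_{n,p}(k,\theta)$ if $X\in\mathbb R^{n\times p}$ and $\bigl|\|Xv\|_2^2-1\bigr|\le\theta$ for all unit vectors $v$ with at most $k$ non-zero entries.

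The parameters $(p,k,\theta)$ depend on $n$. We call such a sequence *admissible* if
$$k\to\infty,\qquad \log p\asymp\log n,\qquad n\theta^2\gg k\log p .$$
We write $\|\cdot\|_\infty$ for the largest absolute entry and $[m]=\{1,\dots,m\}$. The set of two-element subsets of $[m]$ is $E_m$. "With high probability" means with probability tending to one.

### 1.2 Random designs

Fix $\sigma\ge2$. For a law $P$ on $\mathbb R^p$, a *$P$-matrix* has rows $x_1/\sqrt n,\dots,x_n/\sqrt n$, where the $x_i$ are independent with law $P$. The law may depend on $n$.

**Definition 2.** Let $\mathcal P$ be the class of laws on $\mathbb R^p$ such that $\mathbb E xx^\top=I_p$ and $\mathbb P(|x_j|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $j$ and $t>0$. A *product law* is a law $Q^{\otimes p}$, where $Q$ has mean zero and variance one, and $\int e^{\lambda y}dQ(y)\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

Every law in $\mathcal P$ satisfies $\mathbb Ex_j^8\le B:=768\sigma^8$. The class contains the product laws, and the law of a random row of a suitably scaled Hadamard or discrete cosine matrix. It also contains the *interaction law* $P_{\rm int}$ of
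$$x=(w_jw_l)_{\{j,l\}\in E_n},\qquad w\text{ uniform on }\{-1,1\}^n,$$
for which $p=\binom n2$.

**Proposition 1** (Wang, Berthet and Plan, 2016, Proposition 1). *For a product law $P$, a $P$-matrix belongs to $\mathrm{RIP}_{n,p}(k,\theta)$ with probability at least*
$$1-2\exp\Bigl\{k\log\frac{9ep}{k}-\frac{n\theta^2}{256\sigma^4}\Bigr\}.$$

For isotropic laws with bounded coordinates, such as $P_{\rm int}$, the property holds with high probability when $n\theta^2\gg k\log^4p$ (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31).

## 2 Certification of Restricted Isometry

### 2.1 Objectives and definition

**Definition 3.** A *certifier* for $P$ is a sequence of randomized procedures $\psi_n:\mathbb R^{n\times p}\to\{0,1\}$ such that
$$\sup_{X\notin \mathrm{RIP}_{n,p}(k,\theta)}\mathbb P(\psi_n(X)=1)\to0,$$
and $\liminf_n\mathbb P(\psi_n(X)=1)\ge2/3$ when $X$ is a $P$-matrix. We say that $\psi_n$ *accepts* when it outputs 1.

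Wang, Berthet and Plan require the first probability to be zero, so our lower bounds also apply to their notion.

We count real arithmetic and exact sampling as unit-cost operations. The laws sampled are normal laws, possibly conditioned on a half-line, the law $P$, and the two halves of $Q$ on either side of its median. A polynomial time sequence of procedures may use polynomial-size advice for each $n$. Apart from the values of the parameters, our reductions use advice only in Theorem 3(a), and only when $\epsilon<1/2$.

### 2.2 Efficient certifiers

**Proposition 2.** *Let $(p,k,\theta)$ be admissible. In each of the following cases there is a deterministic polynomial time certifier.*

*(a) $P\in\mathcal P$ and $n\theta^2\ge C\sigma^4k^2\log p$, for a large absolute constant $C$.*

*(b) $P$ is a product law and $\liminf_n n\theta^2/(k^2\log p)>0$.*

By part (b), any constant factor can be saved at the price of a larger polynomial running time. The question is whether an unbounded factor can be saved.

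## 3 Hardness of Certification

### 3.1 Dense subgraph assumptions

The *density* of a vertex set is the fraction of its pairs that are edges. Let $\mathbf P_0$ be the law of the Erdős–Rényi graph $\mathcal G(m,1/2)$. For a graph $H$ on $\kappa$ vertices, let $\mathbf P_H$ be the law obtained by replacing the graph induced on $\kappa$ random vertices with a copy of $H$. Let $\mathcal H_{\kappa,\epsilon}$ consist of the $\kappa$-vertex graphs of density at least $1/2+\epsilon$. The first assumption is that of Wang, Berthet and Plan. It has parameters $\epsilon\in(0,1/2]$ and $\delta\in(0,1/2)$.

**Assumption (A1).** If $\kappa\to\infty$ and $\kappa=O(m^{1/2-\delta})$, then all randomized polynomial time tests $(\phi_m)$ satisfy
$$\liminf_m\Bigl\{\mathbf P_0(\phi_m=1)+\max_{H\in\mathcal H_{\kappa,\epsilon}}\mathbf P_H(\phi_m=0)\Bigr\}>\frac13 .$$

The case $\epsilon=1/2$ is the planted clique hypothesis, and it implies the other cases.

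The second assumption concerns refutation, in the spirit of Feige (2002). A *$(\kappa,q,\varrho)$-refuter* is a sequence of randomized procedures, defined for infinitely many $m$, with two properties. It accepts $\mathcal G(m,q)$ with probability at least $2/3-o(1)$. It accepts with probability $o(1)$, uniformly, every graph that has a $\kappa$-set of density at least $\varrho$.

**Assumption (A2).** Suppose $\kappa\to\infty$ and $\kappa=O(m^{1/2-\delta})$ for some $\delta>0$. Suppose also that $q=m^{-o(1)}\le1/2$ and $\varrho\to0$. Then there is no polynomial time $(\kappa,q,\varrho)$-refuter.

A refuter detects planted $\kappa$-cliques with total error at most $1/3+o(1)$. Hence (A2) follows from the planted clique hypothesis at edge probabilities $q=m^{-o(1)}$. The usual algorithm for that problem searches sets of order $\log m/\log(1/q)$ vertices, and it takes superpolynomial time precisely for such $q$.

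### 3.2 Main results

**Theorem 3.** *Let $(p,k,\theta)$ be admissible.*

*(a) Assume (A1) for one pair $(\epsilon,\delta)$. For every $C>0$ there is $\gamma=\gamma(C,\sigma,\epsilon,\delta)>0$ such that, if*
$$k\le(n\wedge p)^\gamma\quad\text{and}\quad\liminf_n n\theta^2/k^2<C,$$
*then no $P\in\mathcal P$ has a polynomial time certifier.*

*(b) Assume (A1) for one $\epsilon$ and all $\delta$. There is $c=c(\sigma,\epsilon)>0$ such that, if $k\le(n\wedge p)^{1/2-\delta}$ for some $\delta>0$ and $\liminf_n n\theta^2/k^2<c$, then no product law has a polynomial time certifier.*

For example, take $p=2n$, $k=\lfloor n^\gamma\rfloor$ and $\theta=k/\sqrt n$, with $\gamma$ given by part (a) for $C=2$. This one sequence satisfies $n\gg k^{1+\alpha}\log(p)/\theta^2$ for every $\alpha<1$. Thus part (a) contains the main theorem of Wang, Berthet and Plan.

**Theorem 4.** *Assume (A2), let $(p,k,\theta)$ be admissible and let $\delta>0$.*

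*(a) If $k\le(n\wedge p)^{1/16-\delta}$ and $\liminf_n n\theta^2/(k^2\log p)=0$, then no $P\in\mathcal P$ has a polynomial time certifier.*

*(b) If $k\le(n\wedge p)^{1/2-\delta}$, then a product law has a polynomial time certifier if and only if*
$$\liminf_n\frac{n\theta^2}{k^2\log p}>0 .$$

*Conversely, if the conclusion of (b) holds for Gaussian matrices, for all $\delta>0$ and all admissible sequences, then (A2) is true.*

When $p\ge n$ and $\theta\le n^{-\delta}$, the upper bound on $k$ can be dropped from Theorems 3(b) and 4(b). Indeed, a certifier for $k$ is also one for $k'=k\wedge\lfloor n^{1/2-\delta/2}\rfloor$, and $n\theta^2/k'^2=O(n^{-\delta})$ whenever $k'<k$. For polynomially small distortion, Theorem 4 therefore classifies every admissible sequence with $p\geq n$.

**Theorem 5.** *Assume (A1) for one $\epsilon$ and all $\delta$. Fix $\theta\in(0,1)$ and $\eta>0$. If $k\ge n^{1/2+\eta}$, then $P_{\rm int}$ has no polynomial time certifier.*

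The exponent $1/2$ is optimal by Proposition 2(a), although the property itself holds up to $k=n/\log^5n$.

The proofs of Theorems 3 and 4 pass through a Gaussian array $U$ indexed by pairs of vertices. The main step turns $U$ into an exact $P$-matrix without using any product structure in $P$. We draw two candidates for each row and choose between them by the signs of a Gaussian vector correlated with $U$. If $U$ is pure noise, the choices are fair coins. If $U$ has a large sum over the pairs of some $k$-set, the choices inflate the variance in a $k$-sparse direction. For product laws, a second construction based on the Bartlett decomposition reaches $k$ close to $\sqrt n$. Both constructions lose only a constant factor in the signal.

One graph of density $1/2$ supplies a bounded signal per pair. To obtain every constant $C$, we superpose several graphs whose dense sets are nested. Graphs of density $m^{-o(1)}$ supply any signal of size $o(\sqrt{\log m})$, which gives the logarithm in Theorem 4.

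## Appendix A. Proofs of Main Results

Theorems 3 and 4 rest on two propositions, which we prove after the theorems.

**Proposition 6.** *Let $(p,k,\theta)$ be admissible, let $b=b_n\ge\theta\sqrt n/k$ be bounded away from zero, and put $C_0=10\sqrt B$. Suppose that either*

*(i) $P\in\mathcal P$, $m=\lfloor(n\wedge p)^{1/8}\rfloor$ and $k\le m$; or*

*(ii) $P$ is a product law, $m=p\wedge\lfloor k^{3/2}n^{1/4}\rfloor$ and $k=o(\sqrt n)$.*

*If $P$ has a polynomial time certifier, then there is a polynomial time procedure $\Phi$ on $\mathbb R^{E_m}$ with the following properties. It accepts a standard Gaussian vector with probability at least $2/3-o(1)$. It accepts with probability $o(1)$, uniformly, every $U$ such that*
$$\sum_{e\subset K}U_e\ge C_0bk^2\quad\text{for some }k\text{-set }K\subset[m].\tag{1}$$

In both cases $\log m\asymp\log n$. In case (ii), if $k\le(n\wedge p)^{1/2-\delta}$, then $k^2/m\le\max(p^{-2\delta},2n^{-\delta/2})$. Since $m\le n\wedge p$, this gives
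$$k=O(m^{1/2-\delta/4}).\tag{2}$$

**Proposition 7.** *Assume (A1) for $(\epsilon,\delta)$, put $\beta=1/2-\delta$ and fix an integer $T\ge1$. Let $k\to\infty$ with $k=O(m^{\beta^T})$. No polynomial time procedure $\Psi$ on $T$-tuples of graphs on $[m]$ has both of the following properties along an infinite sequence of $m$.*

- *It accepts $T$ independent copies of $\mathcal G(m,1/2)$ with probability at least $1/2$.*
- *It accepts with probability $o(1)$, uniformly, every tuple for which some $k$-set has density at least $1/2+\epsilon/2$ in all $T$ graphs.*

### Proof of Theorem 3

(a) Suppose there is a polynomial time certifier. Apply Proposition 6(i) with $b=\sqrt C\vee(\theta\sqrt n/k)$, and restrict to a subsequence on which $b=\sqrt C$. Set $T=\lceil9C_0^2C/\epsilon^2\rceil$ and $\gamma=\beta^T/8$.

Given $T$ graphs, let $A^{(t)}_e=1$ if $e$ is an edge of the $t$th graph, and $A^{(t)}_e=-1$ otherwise. Let $\Psi$ run $\Phi$ on
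$$U_e=T^{-1/2}\sum_{t=1}^TA^{(t)}_e|Z^{(t)}_e|,$$
where the $Z^{(t)}_e$ are independent standard normal variables.

For independent copies of $\mathcal G(m,1/2)$, the vector $U$ is standard Gaussian. Now suppose $K$ has density at least $1/2+\epsilon/2$ in every graph. Then $\sum_{e\subset K}U_e$ has mean at least $\epsilon\sqrt{2T/\pi}\binom k2$ and variance at most $k^2$. With high probability it exceeds $\epsilon\sqrt Tk^2/3\ge C_0bk^2$. Hence $\Psi$ contradicts Proposition 7.

(b) Repeat the argument with $T=1$ and with $c=\epsilon^2/(9C_0^2)$ in place of $C$, using Proposition 6(ii) and (2). ∎

### Proof of Theorem 4

The existence statement in (b) is Proposition 2(b). For the lower bounds, suppose that a certifier exists and that the lower limit is zero. Apply Proposition 6 with $b=1+\theta\sqrt n/k$, using case (i) for (a) and case (ii) for (b). In both cases $k=O(m^{1/2-\delta'})$ for some $\delta'>0$.

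Restrict to a subsequence on which $b=o(\sqrt{\log m})$. With $Z$ standard normal, set
$$\varrho=\bigl(b/\sqrt{\log m}\bigr)^{1/3},\qquad\tau=\varrho\sqrt{\log m},\qquad q=\mathbb P(Z>\tau).$$
Then $\varrho\to0$ and $\log(1/q)\le\tau^2+O(1)=o(\log m)$.

Given a graph, draw the $U_e$ independently: from the law of $Z$ given $Z>\tau$ if $e$ is an edge, and given $Z\le\tau$ otherwise. Under $\mathcal G(m,q)$, the vector $U$ is standard Gaussian. The two conditional laws have means at least $\tau$ and $-1$ respectively, and variances at most 1. If a $k$-set $K$ has density at least $\varrho$, then $\sum_{e\subset K}U_e$ has variance at most $k^2$ and mean at least
$$(\varrho\tau-1)\binom k2=\Bigl(\frac b\varrho-1\Bigr)\binom k2\gg bk^2 .$$
So (1) holds with high probability. Thus $\Phi(U)$ is a $(k,q,\varrho)$-refuter, contrary to (A2).

For the converse, suppose a $(\kappa,q,\varrho)$-refuter violates (A2). Define $\tau$ by $\mathbb P(|Z|>\tau)=q$, so that $\tau^2\le2\log(2/q)=o(\log m)$. For each large $m$ at which the refuter is defined, take
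$$n=m^4,\quad p=m,\quad k=\kappa,\quad\theta=\frac{k}{\sqrt n}\Bigl(\sqrt{\tau^2+9\varrho\log m}+4k^{-1/4}\sqrt{\log m}\Bigr).$$
Then $k\log p\ll n\theta^2\ll k^2\log p$.

Given $X$, reject if $X^\top X$ is singular. Otherwise compute the Cholesky decomposition $nX^\top X=(\Lambda+U)^\top(\Lambda+U)$, with $\Lambda$ positive diagonal and $U$ strictly upper triangular. Accept if the refuter accepts the graph with edge set $\{e:|U_e|>\tau\}$ and, in addition,
$$\|U\|_\infty\le3\sqrt{\log m},\qquad\bigl\|\sqrt n(X^\top X-I)-U-U^\top\bigr\|_{\rm op}\le4\sqrt{\log m}.\tag{3}$$

For Gaussian $X$, the Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14) states that the variables $U_e\sim\mathcal N(0,1)$ and $\Lambda_{jj}^2\sim\chi^2_{n-j+1}$ are all independent. The graph is therefore $\mathcal G(m,q)$. With $M=(\Lambda/\sqrt n-I)U$, the matrix in (3) equals
$$(\Lambda^2-nI)/\sqrt n+M+M^\top+U^\top U/\sqrt n .$$
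By chi-squared tail bounds, the first term has norm at most $3\sqrt{\log m}$ with high probability. The other terms are $o_P(1)$ because $\|U\|_{\rm op}=O_P(\sqrt m)$. The first condition in (3) follows from a union bound. Thus $X$ is accepted with probability at least $2/3-o(1)$.

Now let $X$ be any matrix that satisfies (3) and whose graph has no $k$-set of density at least $\varrho$. Every $k\times k$ principal submatrix of $U+U^\top$ then has Frobenius norm at most $k\sqrt{\tau^2+9\varrho\log m}$, so $X\in\mathrm{RIP}_{n,p}(k,\theta)$. Matrices without the property are therefore accepted with probability $o(1)$.

For all other $n$, take $p=n$, $k=\lceil\log n\rceil$ and $\theta=1/2$, and use Proposition 2. The resulting admissible sequence violates (b). ∎

### Proof of Theorem 5

We may assume $\eta<1/4$. Let $m=2n$ and $\kappa=\lfloor m^{1/2-\eta/2}\rfloor$. Given a graph on $m$ vertices, split its vertices at random into two ordered halves. Let $A\in\{-1,1\}^{n\times n}$ be the signed adjacency matrix between them, and set
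$$X_{i,\{j,l\}}=A_{ij}A_{il}/\sqrt n .$$
Under $\mathbf P_0$, this is a $P_{\rm int}$-matrix.

Consider $\mathbf P_H$, where $H$ has density $d\ge1/2+\epsilon$. Let $R$ and $W$ be the sets of planted vertices in the two halves. Both have size $(1/2+o_P(1))\kappa$, and by Lemma 8 both have density $d+o_P(1)$. Subtracting their edges from those of $H$ shows that the density between $R$ and $W$ is also $d+o_P(1)$.

With high probability, therefore, $\sum_{i\in R,j\in W}A_{ij}\ge\epsilon|R||W|$. By the Cauchy–Schwarz inequality, for large $n$,
$$\sum_{\{j,l\}\subset W}\sum_{i\in R}A_{ij}A_{il}=\frac12\sum_{i\in R}\Bigl\{\Bigl(\sum_{j\in W}A_{ij}\Bigr)^2-|W|\Bigr\}\ge\frac{\epsilon^2}2|R|\binom{|W|}2 .$$

Let $k'=\lfloor n^{1/2+\eta}\rfloor$. This is at most $\binom{|W|}2\asymp n^{1-\eta}$. Let $v$ be the normalized indicator of the $k'$ pairs in $W$ with the largest sums over $R$. Then
$$\|Xv\|_2\ge|R|^{-1/2}\,\mathbf 1_R^\top Xv\ge\frac{\epsilon^2}2\sqrt{|R|k'/n}\asymp n^{\eta/4}.$$
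So $X\notin\mathrm{RIP}_{n,p}(k,\theta)$ with high probability, uniformly in $H$. If $\psi_n$ were a polynomial time certifier, the test $1-\psi_n(X)$ would have total error at most $1/3+o(1)$ for even $m$. This contradicts (A1). ∎

### Proof of Proposition 6(i)

The procedure is as follows.

> **Algorithm 1.** *Input:* $U\in\mathbb R^{E_m}$.
>
> **Step 1.** Reject if $\|U\|_\infty>3\sqrt{\log m}$.
>
> **Step 2.** Draw $J_1,\dots,J_m$ from $[p]$ uniformly without replacement, and put $z(x)=(x_{J_j}x_{J_l})_{\{j,l\}\in E_m}$. Draw vectors $x_1,x_1',\dots,x_n,x_n'$ independently from $P$. Let $D$ be the matrix with rows $d_i=\{z(x_i)-z(x_i')\}/2$.
>
> **Step 3.** Let $\lambda=2\sqrt{Bn}$, and replace $D$ by $0$ if $\|D\|_{\rm op}>\lambda/2$. Draw $\xi\sim\mathcal N(0,I_n)$ and set
> $$g=DU/\lambda+(I_n-DD^\top/\lambda^2)^{1/2}\xi .$$
>
> **Step 4.** Let row $i$ of $X$ be $x_i/\sqrt n$ if $g_i>0$, and $x_i'/\sqrt n$ otherwise.
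>
> *Output:* $\psi_n(X)$.

If $U$ is standard Gaussian, Step 1 rejects with probability $o(1)$. Ignoring that step, $g$ is $\mathcal N(0,I_n)$ conditionally on everything drawn in Step 2. Its signs are thus fair coins independent of the candidate rows, and $X$ is a $P$-matrix. This proves the first property.

Now fix $U$ and $K$ satisfying (1), with $U$ passing Step 1. Then $\|U\|_2\le3m\sqrt{\log m}$. We show that $X$ fails the RIP with high probability. All bounds below are uniform in $U$ and $K$.

*The chosen columns.* Write $y_j=x_{J_j}$ for $x\sim P$. Define
$$\Delta^2=\sum(\mathbb E_x\,y_{j_1}y_{j_2}y_{j_3}y_{j_4})^2,$$
where the sum is over tuples in $[m]^4$ in which some index occurs exactly once.

Consider a tuple in which this index is $j_4$. The coordinates of $x$ are orthonormal in $L^2(P)$, so Bessel's inequality gives
$$\sum_{r=1}^p(\mathbb E_x\,y_{j_1}y_{j_2}y_{j_3}x_r)^2\le\mathbb E_x(y_{j_1}y_{j_2}y_{j_3})^2\le B .$$
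Given $J_{j_1},J_{j_2},J_{j_3}$, the index $J_{j_4}$ is uniform on at least $p-3$ values. Hence $\mathbb E\Delta^2\le Bm^4/(p-3)=O(m^{-4})$.

For $e=\{j,l\}$, put $w_e=\mathbb E_x\,y_j^2y_l^2\in[0,\sqrt B]$. Sampling $J$ with replacement changes its law by at most $m^2/p$ in total variation. Under that law, the $w_e$ have common mean $\mathbb E(\|x\|_2^2/p)^2\ge1$, and weights of disjoint pairs are independent. So $\sum_{e\subset K}w_eU_e$ has mean at least $C_0bk^2$ and variance $O(k^3\log m)$. Admissibility gives $b^2k\gg\log m$. By the inequalities of Markov and Chebyshev, with high probability
$$\Delta\le m^{-3/2},\qquad\sum_{e\subset K}w_eU_e\ge C_0bk^2/2 .\tag{4}$$
From now on, we fix $J$ satisfying (4).

*The norm of $D$.* Since $\mathbb Ez=0$, we have $\mathbb Ed_id_i^\top=\mathbb Ezz^\top/2$. The diagonal entries of this matrix are at most $\sqrt B/2$, and its off-diagonal part has Frobenius norm at most $\Delta$. Also $\mathbb E\|d_i\|_2^4=O(m^4)$, so
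$$\mathbb E\|D^\top D/n-\mathbb Ed_1d_1^\top\|_F^2=O(m^4/n)\to0 .$$
Thus $\|D\|_{\rm op}^2\le Bn$ with high probability, and then Step 3 leaves $D$ unchanged.

*The sparse direction.* Let $v$ be the normalized indicator of $\{J_j:j\in K\}$, and let $h(x)=\langle x,v\rangle^2-1$. At most $3k^2$ tuples in $K^4$ have no index occurring exactly once. The Cauchy–Schwarz inequality for the remaining tuples gives $\mathbb Eh^2\le3\sqrt B+\Delta$. Moreover $\mathbb Eh=0$, and $\mathbb Eh^4=O(k^4)$ by Minkowski's inequality.

With $a_i=\{h(x_i)-h(x_i')\}/2$ and $s_i=\operatorname{sign}(g_i)$,
$$n(\|Xv\|_2^2-1)=\sum_i\frac{h(x_i)+h(x_i')}2+\sum_ia_is_i=\sum_ia_is_i+O_P(\sqrt n).\tag{5}$$

*Linearizing the signs.* Condition on the candidate rows. Then $g$ is Gaussian with mean $\mu=DU/\lambda$ and covariance between $\frac34I$ and $I$. By Lemma 9, the conditional variance of $\sum_ia_is_i$ is at most $\frac43\sum_ia_i^2=O_P(n)$.

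Let $F$ be the standard normal distribution function. The conditional mean of $s_i$ is $2F(\mu_i/\omega_i)-1$, where $\omega_i^2=1-\|d_i\|_2^2/\lambda^2$. We have
$$|2F(t)-1-\sqrt{2/\pi}\,t|\le|t|^3,\qquad|\omega_i^{-1}-1|\le\|d_i\|_2^2/\lambda^2 .$$
So this mean differs from $\sqrt{2/\pi}\,\mu_i$ by $O\{(1+\|U\|_2)^3\|d_i\|_2^3/\lambda^3\}$.

Hölder's inequality gives $\mathbb E|a_i|\|d_i\|_2^3=O(km^3)$. After multiplying by $a_i$ and summing, the total error is $O_P(km^6\log^{3/2}(m)/\sqrt n)$. This is $o_P(\sqrt n)$ because $k\le m$ and $m^8\le n$. Therefore
$$\sum_ia_is_i=\sqrt{2/\pi}\;\lambda^{-1}\sum_ia_i\langle d_i,U\rangle+O_P(\sqrt n).\tag{6}$$

*The main term.* The summands on the right of (6) are independent and identically distributed. Their mean is determined by
$$\mathbb Ea_id_{i,e}=\frac12\mathbb Eh(x)z_e(x)=\frac1{2k}\sum_{j,l\in K}\mathbb E\,y_jy_lz_e(x)=\frac{w_e}k\mathbf 1\{e\subset K\}+r_e .$$
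Here $r_e$ collects the terms with $\{j,l\}\ne e$. In each such term, some element of $e$ occurs exactly once. The Cauchy–Schwarz inequality gives $\|r\|_2\le\Delta$, so $|\langle r,U\rangle|=o(1)$.

By (4), the mean of $\lambda^{-1}\sum_ia_i\langle d_i,U\rangle$ is at least $(n/\lambda)\{C_0bk/2-o(1)\}$. Its standard deviation is at most
$$\frac{\sqrt n}\lambda\|U\|_2\bigl(\mathbb Ea_1^2\|d_1\|_2^2\bigr)^{1/2}=O(km^2\sqrt{\log m})=o(\sqrt n).$$
Substituting in (5) and (6), we obtain
$$n(\|Xv\|_2^2-1)\ge\tfrac52\sqrt{2/\pi}\;bk\sqrt n-O_P(\sqrt n).$$
The leading constant exceeds 1. Since $bk\to\infty$ and $bk\sqrt n\ge n\theta$, we have $\|Xv\|_2^2>1+\theta$ with high probability. ∎

### Proof of Proposition 6(ii)

Here $k\le m\le n$ for large $n$, and $m=o(k\sqrt n)$.

Write $Q=(Q^++Q^-)/2$, where $Q^+$ and $Q^-$ are supported above and below a median $\nu$. For $Y\sim Q$, their means are $\pm c_Q$, where $c_Q=\mathbb E|Y-\nu|\le1$. Since $|\nu|\le c_Q$, Hölder's inequality gives $2c_Q\ge\mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}$. Hence $c_Q^2\ge1/(4\sqrt B)$.

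*The procedure.* Regard $U$ as a strictly upper triangular matrix. Draw a positive diagonal matrix $\Lambda$ with independent $\Lambda_{jj}^2\sim\chi^2_{n-j+1}$, and put $S=(\Lambda+U)^\top(\Lambda+U)$. Reject unless
$$\|U\|_{\rm op}\le3\sqrt m,\qquad\|S/n-I\|_\infty\le n^{-1/3}.\tag{7}$$
Let $V$ consist of the first $m$ columns of a Haar distributed $n\times n$ orthogonal matrix. Put $Z=V(\Lambda+U)$ and $s_{ij}=\operatorname{sign}(Z_{ij})$. For $j\le m$, draw the $Y_{ij}$ independently from $Q^+$ or $Q^-$ according to $s_{ij}$. For $j>m$, draw them from $Q$. Output $\psi_n(X)$, where $X=Y/\sqrt n$.

Suppose $U$ is standard Gaussian, and ignore the check (7). By the Bartlett decomposition and rotational invariance, $Z$ has independent standard normal entries. So $X$ is a $P$-matrix.

The check passes with high probability. For its first condition, $U$ is a conditional expectation of a full $m\times m$ Gaussian matrix. Thus $\mathbb E\|U\|_{\rm op}\le2\sqrt m$, and Gaussian concentration applies. The second condition follows from Bernstein's inequality, since $S=Z^\top Z$.

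*The mean.* Now fix $U$, $K$ and $\Lambda$ satisfying (1) and (7). For $j<l$, we have $S_{jl}=\Lambda_{jj}U_{jl}+(U^\top U)_{jl}$. The off-diagonal entries of $U^\top U$ on $K\times K$ have a sum of absolute value at most $9mk$.

Next, $\Lambda_{jj}^2=S_{jj}-(U^\top U)_{jj}=n+O(n^{2/3}+m)$. It follows that
$$|\mathbf 1_K^\top(\Lambda-\sqrt nI)U\mathbf 1_K|=O\bigl\{k\sqrt m\,(n^{1/6}+m/\sqrt n)\bigr\}=O\{k(n^{1/3}+m)\}.$$
Both errors are $o(k^2\sqrt n)$.

Put $\rho_{jl}=S_{jl}/\sqrt{S_{jj}S_{ll}}$. For $j\ne l$, condition (7) gives $\arcsin\rho_{jl}=S_{jl}/n+O(n^{-2/3})$. As $b$ is bounded away from zero,
$$\sum_{j\ne l\in K}\arcsin\rho_{jl}\ge(2C_0-o(1))\,bk^2/\sqrt n .$$

Each row of a Haar matrix is uniform on the sphere, so $\mathbb Es_{ij}s_{il}=\frac2\pi\arcsin\rho_{jl}$. Let $v=\mathbf 1_K/\sqrt k$ and $N_i=(Yv)_i^2$. Then $\mathbb EN_i=1+\theta'$, where for large $n$
$$\theta'=\frac{2c_Q^2}{\pi k}\sum_{j\ne l\in K}\arcsin\rho_{jl}\ge\frac{3bk}{\sqrt n}\ge3\theta .$$

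*The variance.* Write $Y_{ij}=c_Qs_{ij}+\zeta_{ij}$. Given $V$, the $\zeta_{ij}$ are independent and centred, with bounded fourth moments. Also $|\sum_{j\in K}s_{ij}|\le k$. Consequently
$$\mathbb EN_i^2\le8\,\mathbb E\Bigl(c_Q\sum_{j\in K}s_{ij}\Bigr)^2+O(1)\le8k(1+\theta')+O(1),$$
where the last step is Jensen's inequality.

Given $V$, the $N_i$ are independent, and $\mathbb E(N_i\mid V)$ is a fixed function of row $i$ of the Haar matrix. Lemma 10 gives $\operatorname{cov}(N_1,N_2)\le\operatorname{var}(N_1)/(n-1)$. Hence $\|Xv\|_2^2=n^{-1}\sum_iN_i$ has variance $O\{k(1+\theta')/n\}$. This is $o(\theta'^2)$, because $\theta'\ge3bk/\sqrt n$. By Chebyshev's inequality, $\|Xv\|_2^2\ge1+\theta'/2>1+\theta$ with high probability. ∎

### Proof of Proposition 7

Suppose $\Psi$ exists. Set $m_0=m$, $m_t=\lfloor m_{t-1}^\beta\rfloor$ for $0<t<T$, and $m_T=k$. Then $m_t=O(m_{t-1}^\beta)$ for $1\le t\le T$.

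For $t=0,\dots,T$, we construct random graphs $G_1,\dots,G_t$ on $[m]$ and a random $m_t$-set $V_t\subset[m]$. They can be sampled jointly in polynomial time, and along a subsequence they have two properties.

1. The set $V_t$ has density at least $1/2+\epsilon-o_P(1)$ in each of $G_1,\dots,G_t$.
2. If the tuple is completed by $T-t$ independent copies of $\mathcal G(m,1/2)$, then $\Psi$ accepts with probability at least a constant $\pi_t>0$.

For $t=T$, these contradict the second property of $\Psi$. For $t=0$, take $V_0=[m]$ and $\pi_0=1/2$.

Suppose stage $t-1$ is complete. For a graph $\Gamma$ on $[m_{t-1}]$, consider the following experiment. Sample $(G_1,\dots,G_{t-1},V_{t-1})$. Form $G_t$ by copying $\Gamma$ onto $V_{t-1}$ and deciding all other pairs by fair coins. Complete the tuple with independent copies of $\mathcal G(m,1/2)$, and run $\Psi$. If $\Gamma\sim\mathcal G(m_{t-1},1/2)$, the experiment accepts with probability at least $\pi_{t-1}$.

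Let $L=\lceil3/\pi_{t-1}\rceil$, $M=Lm_{t-1}$ and $\kappa=2Lm_t=O(M^\beta)$. We define a test on graphs with $M$ vertices. It relabels the vertices uniformly at random and divides them into $L$ blocks of equal size. It runs the experiment independently on each induced subgraph, and outputs 0 exactly when some run accepts. Its running time is polynomial in $M$.

Under $\mathbf P_0$ the blocks are independent, so the test outputs 1 with probability at most $(1-\pi_{t-1})^L\le e^{-3}<1/6$. Pass to a subsequence on which $M$ is strictly increasing. Since (A1) is stated with a lower limit, it applies along this subsequence. For large $m$, it yields $H_t\in\mathcal H_{\kappa,\epsilon}$ such that the test outputs 0 with probability at least $1/6$ under $\mathbf P_{H_t}$.

Let $\Gamma$ be the first block of a randomly relabelled sample from $\mathbf P_{H_t}$. By symmetry and a union bound, the experiment accepts $\Gamma$ with probability at least $\pi_t:=1/(6L)$. Define $G_t$ using this $\Gamma$. This gives property 2. The sampler needs only $H_1,\dots,H_t$ as advice, and these are cliques when $\epsilon=1/2$.

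The number of planted vertices in $\Gamma$ is hypergeometric, with mean $2m_t$ and variance at most $2m_t$. So it is at least $m_t$ with high probability. Choose $m_t$ of these vertices uniformly. If there are too few, choose uniformly among all vertices of $\Gamma$ instead. Let $V_t$ be the image of the chosen set in $V_{t-1}$.

Given that there are enough planted vertices, the chosen set is a uniform $m_t$-subset of $H_t$. Also, given $(G_1,\dots,G_{t-1},V_{t-1})$, the set $V_t$ is a uniform $m_t$-subset of $V_{t-1}$. Applying Lemma 8 to $H_t$ and to each earlier graph gives property 1. ∎

## Appendix B. Auxiliary Results

**Proof of Proposition 2.** (a) Accept if $\|X^\top X-I\|_\infty\le\theta/k$, which implies the RIP. Each product $x_jx_l$ has sub-exponential norm $O(\sigma^2)$. Bernstein's inequality and a union bound show that the rejection probability is at most $2p^2\exp\{-c'n\theta^2/(\sigma^4k^2)\}$ for an absolute constant $c'>0$. This tends to zero when $C$ is large.

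(b) Suppose $n\theta^2\ge ck^2\log p$ for large $n$. Let $r=\lceil4096\sigma^4/c\rceil$ and $\theta'=\theta/\lceil k/r\rceil$. Accept if $X\in\mathrm{RIP}_{n,p}(2r,\theta')$. Exhaustive search decides this in polynomial time. For large $n$, we have $n\theta'^2\ge cr^2\log(p)/4$, so Proposition 1 gives acceptance with high probability.

It remains to check that an accepted $X$ has the RIP. Split a $k$-sparse unit vector $v$ into $\lceil k/r\rceil$ disjointly supported $r$-sparse vectors $v_j$. Then
$$|v^\top(X^\top X-I)v|\le\theta'\Bigl(\sum_j\|v_j\|_2\Bigr)^2\le\theta'\lceil k/r\rceil=\theta .\qquad∎$$

**Lemma 8.** *In a graph of density $d$ on $N\ge k\ge4$ vertices, the density of a uniformly random $k$-set has mean $d$ and variance $O(1/k)$.*

*Proof.* Draw the vertices in order. The density is an average of $\binom k2$ edge indicators, each with mean $d$. For two disjoint pairs of positions, both indicators equal one with probability at most $d^2\binom N2/\binom{N-2}2$. Their covariance is therefore at most $O(1/N)$. Only a fraction $O(1/k)$ of the couples of pairs intersect. ∎

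**Lemma 9.** *Let $g$ be a Gaussian vector with correlation matrix $R$, and let the $f_i$ be bounded measurable functions. Then*
$$\operatorname{var}\sum_if_i(g_i)\le\|R\|_{\rm op}\sum_i\operatorname{var}f_i(g_i).$$

*Proof.* Standardize each $g_i$, and let $c_{id}$ be the coefficients of $f_i$ in the orthonormal Hermite basis. The left side equals $\sum_{d\ge1}\sum_{i,j}c_{id}c_{jd}R_{ij}^d$. By the Schur product theorem, $(\|R\|_{\rm op}I-R)\circ R^{\circ(d-1)}$ is positive semidefinite. Hence $R^{\circ d}\preceq\|R\|_{\rm op}I$, and summing over $d$ gives the claim. ∎

The last lemma uses the spectrum of the spherical Radon transform, as in Klartag and Regev (2011).

**Lemma 10.** *Let $u_1,u_2$ be two distinct rows of a Haar distributed $n\times n$ orthogonal matrix, where $n\ge3$. For every square-integrable function $f$ on the sphere,*
$$|\operatorname{cov}(f(u_1),f(u_2))|\le\operatorname{var}f(u_1)/(n-1).$$

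*Proof.* Given $u_1$, the vector $u_2$ is uniform on the equator orthogonal to $u_1$. By the Funk–Hecke formula (Groemer, 1996, Section 3.4), averaging over equators annihilates spherical harmonics of odd degree. It multiplies those of degree $2d$ by
$$(-1)^d\prod_{i=1}^d\frac{2i-1}{n+2i-3}.$$
For $d\ge1$, this has absolute value at most $1/(n-1)$. Expanding $f-\mathbb Ef$ in spherical harmonics proves the bound. ∎
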